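# Identifying the Convection-Diffusion Equation of a Network from Its Input-Output Operator: Weight-Tied and Sublinear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the framework of Wang, Bao and Shi, a neural network is the operator that sends a base classifier to the final-time solution of a convection-diffusion equation. We ask whether this single operator determines the equation, and hence the hidden layers. Without diffusion it does not. We prove that it does in two settings on $\mathbb R^d$. For depth-independent, uniformly elliptic coefficients that are bounded together with all their derivatives, the operator determines both the convection field and the variable diffusion matrix. For constant nondegenerate diffusion and $d\ge2$, it determines a depth-dependent convection field up to a translation of each hidden layer, provided the field is piecewise smooth in depth and satisfies symbol estimates of order $m<1$. Neither theorem requires the field to be small, decaying or a gradient. Both fail for fields of linear growth.

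## 1 Introduction

A residual network can be read as a discretized flow, with depth playing the role of time [1, 2]. Wang, Bao and Shi [3], continuing [4], shift attention from the features to the operator $\mathcal T_t$ that turns a base classifier $f$ into a network of depth $t$. From axioms modeled on scale-space theory they derive, for $u(\cdot,t)=\mathcal T_tf$, the equation

$$
\partial_tu=v\cdot\nabla u+\operatorname{tr}(\sigma D^2u),\qquad u(\cdot,0)=f,\qquad (x,t)\in\mathbb R^d\times[0,T]. \tag{1}
$$

Equivalently, $\mathcal T_Tf(x)=\mathbb E f(X_T)$, where the hidden features follow

$$
dX_t=v(X_t,T-t)\,dt+\sqrt{2\sigma(X_t,T-t)}\,dB_t,\qquad X_0=x. \tag{2}
$$

Equation (1) is offered as an interpretation of the network. However, only the final operator $\mathcal T_T$ affects predictions. If many equations share that operator, the interpretation depends on an arbitrary choice. This raises the question: *does the input-output operator of a network determine its equation?*

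For pure convection the answer is no, because a flow can do anything in between and still end at the same map. We show that nondegenerate diffusion changes the answer for two large classes. For smooth bounded weight-tied models, $\mathcal T_T$ determines the whole pair $(\sigma,v)$. For depth-dependent models in dimension $d\geq2$ with constant diffusion and sublinear symbol estimates, it determines $v$ up to the choice of an origin in each hidden layer.

The closest earlier work falls into three groups.

(1) *Initial-to-final inverse problems.* Caro and Ruiz [5] introduced this type of problem for the Schrödinger equation. Alberola, Aroua and Caro [6] treat the heat equation. Both papers recover a time-dependent zeroth-order coefficient with super-exponential decay. Weaker decay suffices for time-independent Schrödinger potentials [7]. Our unknowns are coefficients of first and second order, and they need not decay.

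(2) *Aliasing.* Different generators can have the same transition operator at a fixed time. This is the aliasing problem of econometrics [8, 9]. The standard remedy is to assume reversibility, so that the generator is a self-adjoint logarithm [10, 11]. Theorem 1 rules out aliasing in its class without reversibility.

(3) *Identifiability of networks.* Results such as Fefferman's [12] recover finitely many generic weights for a fixed activation function. Our results are nonparametric and have no genericity condition.

## 2 Theoretical Results

A *model* is a pair $(\sigma,v)$ in (1), with $\sigma$ symmetric. We write $C_b^\infty$ for the functions that are bounded together with all their derivatives, and $\langle x\rangle=(1+|x|^2)^{1/2}$. Two models are *equivalent* if

$$
\mathcal T^1_Tf=\mathcal T^2_Tf\qquad\text{for all }f\in C_b^\infty .
$$

This says that $X_T$ has the same law in both models for every input. It is enough to test logistic classifiers $f(x)=(1+e^{-w\cdot x-w_0})^{-1}$, since these determine the probabilities of half-spaces, and hence the law.

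### 2.1 Weight-tied assumptions

**[Weight Tying]** The coefficients $\sigma$ and $v$ do not depend on $t$.

Thus the same block is applied at every depth.

**[Bounded Smoothness]** The entries of $\sigma$ and $v$ belong to $C_b^\infty$.

The coefficients may oscillate throughout $\mathbb R^d$ and need have no limit at infinity.

**[Ellipticity]** There is $\varepsilon>0$ such that $\sigma(x)\succeq\varepsilon I$ for all $x$.

Every direction receives some noise. Its strength and anisotropy are unknown and may vary with the feature.

**Theorem 1.** *Let $d\ge1$, and let two models satisfy [Weight Tying], [Bounded Smoothness] and [Ellipticity]. If they are equivalent, then $\sigma_1=\sigma_2$ and $v_1=v_2$.*

### 2.2 Depth-dependent assumptions

Fix a finite partition of $[0,T]$. Let $S^\mu$ be the class of functions $a(x,t)$ that extend smoothly to each closed interval of the partition and satisfy there

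$$
|\partial_t^j\partial_x^\alpha a(x,t)|\le C_{j,\alpha}\langle x\rangle^{\mu-|\alpha|}\qquad\text{for all }j,\alpha .
$$

Jumps at partition points are allowed, and values at these points are ignored. When comparing two models we use a common refinement.

**[Additive Noise]** The matrix $\sigma$ is constant and positive definite.

This is Gaussian noise injection with unknown covariance.

**[Sublinear Growth]** The field $v$ belongs to $S^m$ for some $m<1$.

On a bounded region this imposes only smoothness. At infinity the field may be unbounded.

**Theorem 2.** *Let $d\ge2$, and let two models satisfy [Additive Noise] and [Sublinear Growth]. They are equivalent if and only if $\sigma_1=\sigma_2$ and*

$$
v_1(x,t)=v_2(x+c(t),t)+c'(t) \tag{3}
$$

*for a continuous, piecewise smooth curve $c$ with $c(0)=c(T)=0$. In that case $\mathcal T^1_tf(x)=\mathcal T^2_tf(x+c(t))$ for all $t$.*

A symmetry of the whole network therefore passes to its layers. The principle that identifiability implies layerwise equivariance appears in [13]. Here it takes the following form.

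**Corollary 3.** *Let $G$ be a group of orthogonal matrices such that $\mathcal T_T(f\circ Q)=(\mathcal T_Tf)\circ Q$ for all $Q\in G$ and $f\in C_b^\infty$. Under the assumptions of Theorem 1, the same identity holds for every $\mathcal T_t$. Under those of Theorem 2, it holds for every $\mathcal T_t$ after one change of the form (3), independent of $Q$.*

The proofs are given in the Supplementary Information.

## 3 Discussion

### 3.1 Examples covered by the theorems

**Weight-tied stochastic networks.** Let $v$ and a matrix field $M$ be feedforward networks of any size with tanh or sigmoid hidden layers, and put $\sigma=\varepsilon I+MM^{\mathsf T}$. Theorem 1 applies.

**Dropout with Gaussian noise.** In [3], dropout contributes a diffusion matrix proportional to $\operatorname{diag}(v_1^2,\dots,v_d^2)$, where the subscripts denote components. For a weight-tied $v\in C_b^\infty$, adding any positive amount of isotropic noise brings this model under Theorem 1.

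**Normalized residual blocks.** Suppose the whole feature vector is normalized before each block:

$$
v(x,t)=F\Big(\frac{x}{\sqrt{\varepsilon+|x|^2/d}},\,t\Big).
$$

If $F$ is smooth in its first argument and piecewise smooth in depth, then $v\in S^0$. With additive noise, Theorem 2 applies regardless of the architecture of $F$.

### 3.2 More about the assumptions

We take $T=1$ in the following examples.

**Diffusion is needed.** On $\mathbb R$, the fields $1$ and $(1+\frac12\sin2\pi x)^{-1}$ both have the time-one flow $x\mapsto x+1$. So Theorem 1 fails for $\sigma=0$. Adding independent Brownian coordinates shows that it also fails for nonzero degenerate $\sigma$. Theorem 2 fails for $\sigma=0$ as well: for any smooth compactly supported $w$, the field $\cos(2\pi t)w(x)$ returns every point to its start.

**Linear growth must be excluded.** For $\sigma=I$, the field $2\pi(-x_2,x_1,0,\dots,0)$ is equivalent to the zero field. Hence Theorem 1 fails for linear fields, and the range $m<1$ in Theorem 2 is sharp.

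The failure at $m=1$ goes beyond rotations. Choose a smooth $\lambda\not\equiv0$ with $\lambda(0)=\lambda(1)=0$ and $\int_0^1e^{-2\lambda}dt=1$. For isotropic noise, the drift $(\lambda'(t)x_1,0,\dots,0)$ in (2) gives the same final law as zero drift, although it stretches the hidden features anisotropically.

**The feature space matters.** On $\mathbb R^d/\mathbb Z^d$ with $\sigma=I$, the constant field $(1,0,\dots,0)$ is equivalent to zero. So Theorem 1 cannot follow from a purely local argument.

### 3.3 Further comments

The proof of Theorem 1 begins with a logarithmic convexity estimate in the spirit of Agmon and Nirenberg [14]. We use it to read $\sigma$ from the singular subspaces of $\mathcal T_T$. The difference $v_2-v_1$ then generates isometries of the metric $\sigma^{-1}$. A Lie algebra argument makes this flow periodic, and a special case of Newman's theorem [15] makes it trivial.

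The proof of Theorem 2 adapts two ideas from inverse scattering to diffusion paths. One is the order-by-order recovery of coefficients at infinity [16]. The other is the high-velocity limit [17].

The results have limits. They assume more smoothness than the Lipschitz continuity in [3], use the exact operator, and give no stability estimate. We do not settle the case of a general bounded depth-dependent field, or of a diffusion matrix depending on both feature and depth. The split scheme COIN of [3] has a stage without diffusion, and Section 3.2 shows that the layers of such a stage are not identifiable.

## 4 Conclusion

A deterministic flow does not retain its intermediate layers in its input-output map. With nondegenerate diffusion, the two classes of Section 2 do retain them: exactly in the weight-tied class, and up to translations in the depth-dependent class. Within each class, the convection-diffusion equation is therefore intrinsic to the network.

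## References

[1] W. E. A proposal on machine learning via dynamical systems. *Commun. Math. Stat.* 5, 2017.

[2] R. T. Q. Chen, Y. Rubanova, J. Bettencourt, D. Duvenaud. Neural ordinary differential equations. *NeurIPS*, 2018.

[3] T. Wang, C. Bao, Z. Shi. Convection-diffusion equation: a theoretically certified framework for neural networks. arXiv:2403.15726.

[4] T. Wang, W. Tao, C. Bao, Z. Shi. An axiomatized PDE model of deep neural networks. arXiv:2307.12333.

[5] P. Caro, A. Ruiz. An inverse problem for data-driven prediction in quantum mechanics. arXiv:2302.10553.

[6] E. Alberola, N. Aroua, P. Caro. The initial-to-final inverse problem for the heat operator. arXiv:2608.17645.

[7] M. Cañizares, P. Caro, I. Parissis, T. Zacharopoulos. The initial-to-final-state inverse problem with critically-singular potentials. arXiv:2602.12122.

[8] P. C. B. Phillips. The problem of identification in finite parameter continuous time models. *J. Econometrics* 1, 1973.

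[9] L. P. Hansen, T. J. Sargent. The dimensionality of the aliasing problem in models with rational spectral densities. *Econometrica* 51, 1983.

[10] L. P. Hansen, J. A. Scheinkman. Back to the future: generating moment implications for continuous-time Markov processes. *Econometrica* 63, 1995.

[11] R. Nickl. Consistent inference for diffusions from low frequency measurements. *Ann. Statist.* 52, 2024.

[12] C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10, 1994.

[13] V. Shahverdi, G. L. Marchetti, G. Bökman, K. Kohn. Identifiable equivariant networks are layerwise equivariant. arXiv:2601.21645.

[14] S. Agmon, L. Nirenberg. Properties of solutions of ordinary differential equations in Banach space. *Comm. Pure Appl. Math.* 16, 1963.

[15] M. H. A. Newman. A theorem on periodic transformations of spaces. *Quart. J. Math.* 2, 1931.

[16] M. S. Joshi, A. Sá Barreto. Recovering asymptotics of short range potentials. *Comm. Math. Phys.* 193, 1998.

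[17] V. Enss, R. Weder. The geometrical approach to multidimensional inverse scattering. *J. Math. Phys.* 36, 1995.

[18] S. Kobayashi, K. Nomizu. *Foundations of Differential Geometry*, Vol. I, Chapter VI. Interscience, 1963.

[19] A. W. Knapp. *Lie Groups Beyond an Introduction*, Chapter IV. Birkhäuser, 2002.

[20] I. Karatzas, S. E. Shreve. *Brownian Motion and Stochastic Calculus*, Section 3.5. Springer, 1991.

# Supplementary Information

After rescaling time, we assume $T=1$. The constant $C$ may change from line to line.

## A Proof of Theorem 1

We work in complex $L^2(\mathbb R^d)$, with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$. Let

$$
L_i=\operatorname{tr}(\sigma_iD^2)+v_i\cdot\nabla
$$

with domain $H^2$, and put $P_i=e^{L_i}$. Equivalence means $P_1=P_2$, since $C_c^\infty$ is dense. By elliptic regularity, $e^{tL_i}$ acts continuously on $H^\infty=\bigcap_jH^j$.

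We first show that $P_i$ determines the diffusion matrix, even after a change of variables. We then apply this to the flow of $v_2-v_1$.

### A.1 A convexity estimate

**Lemma 4.** *Let $L$ be one of $L_i,L_i^*$. For $0\le t\le1$ and $0<s\le1$,*

$$
\|e^{(t+s)L}f\|\le \exp\Big(Cs+\frac{Ct(1-t)}s\Big)\,\|f\|^{1-t}\,\|e^Lf\|^t. \tag{4}
$$

*Moreover, $e^L$ is injective.*

*Proof.* Integration by parts gives

$$
(Lf,f)=-\int\sigma\nabla f\cdot\nabla\bar f+O(\|\nabla f\|\,\|f\|).
$$

By ellipticity, for $\operatorname{Re}z>0$,

$$
\operatorname{Re}\,[z(Lf,f)]\le C\frac{|z|^2}{\operatorname{Re}z}\|f\|^2 .
$$

The numerical range of $L$ thus lies in a parabola. The semigroup is holomorphic in the right half-plane, and

$$
\|e^{zL}\|\le e^{C|z|^2/\operatorname{Re}z}.
$$

With this same $C$, set $F(z)=e^{Cz(z-1)/s}e^{(z+s)L}f$. For $z=x+iy$ and $0\le x\le1$,

$$
\|F(z)\|\le e^{-Cy^2/s}\,\|e^{(s+iy)L}\|\,\|e^{xL}f\|\le e^{Cs}\|e^{xL}f\|.
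$$

So $F$ is bounded on the strip, and the three-lines theorem gives (4).

If $e^Lf=0$, then $e^{zL}f$ vanishes for real $z\ge1$. By analyticity it vanishes for all $z$, and hence $f=0$. ∎

### A.2 Recovering the diffusion matrix

**Proposition 5.** *Let $\Psi$ be a smooth bi-Lipschitz diffeomorphism of $\mathbb R^d$, and let $Uf=f\circ\Psi$. If $UP_1=P_2U$, then*

$$
\sigma_1(\Psi(x))=D\Psi(x)\,\sigma_2(x)\,D\Psi(x)^{\mathsf T}\qquad\text{for all }x .
$$

*Proof.* Fix $x_2,\xi_1\in\mathbb R^d$, and put

$$
x_1=\Psi(x_2),\qquad \xi_2=D\Psi(x_2)^{\mathsf T}\xi_1,\qquad a_i=\xi_i^{\mathsf T}\sigma_i(x_i)\xi_i .
$$

We must show $a_1=a_2$. By exchanging the models and replacing $\Psi$ with $\Psi^{-1}$, it suffices to exclude $a_1>a_2$. In that case we may scale $\xi_1$ so that $a_1>1>a_2$.

*Wave packets.* Choose $0\le\chi\in C_c^\infty$ with $\|\chi\|=1$ and $\chi(0)>0$. For large $n$, let $r=n^{-3/8}$ and

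$$
\varphi_i(x)=r^{-d/2}\chi\Big(\frac{x-x_i}r\Big)\exp\big(\sqrt{-1}\,\sqrt n\,\xi_i\cdot(x-x_i)\big).
$$

Differentiation gives

$$
\|(L_i+a_in)\varphi_i\|+\|(L_i^*+a_in)\varphi_i\|=O(nr+\sqrt n/r+r^{-2})=o(n).
$$

By Duhamel's formula, for each fixed $\tau>0$,

$$
e^{\tau L_i/n}\varphi_i=e^{-a_i\tau}\varphi_i+o(1),\qquad e^{\tau L_i^*/n}\varphi_i=e^{-a_i\tau}\varphi_i+o(1) \tag{5}
$$

in $L^2$. Since $\sqrt n\,r^2\to0$, Taylor expansion of $\Psi$ also gives

$$
(U\varphi_1,\varphi_2)\longrightarrow\int\chi(D\Psi(x_2)y)\,\chi(y)\,dy>0. \tag{6}
$$

Split $\varphi_1=f_++f_-$ orthogonally, where $f_+$ lies in the spectral subspace of $P_1^*P_1$ for $[0,e^{-2n}]$ and $f_-$ lies in its complement. Fix $K>1$, and put $t=K^2/n$ and $s=K/n$.

*The part $f_-$ is small.* We have $f_-=P_1^*y$, where $y=P_1(P_1^*P_1)^{-1}f_-$ satisfies $\|y\|\le e^n$. Set $w=e^{(1-t+s)L_1^*}y$. Applying (4) with $1-t$ in place of $t$ gives

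$$
\|w\|\le e^{K^2+CK+o(1)}.
$$

Since $f_-=e^{(t-s)L_1^*}w$, formula (5) yields

$$
\|f_-\|^2=(w,e^{(t-s)L_1}\varphi_1)\le e^{K^2+CK-a_1(K^2-K)}+o(1). \tag{7}
$$

*The part $Uf_+$ is almost orthogonal to $\varphi_2$.* We have $\|Uf_+\|\le\|U\|$ and

$$
\|P_2Uf_+\|=\|UP_1f_+\|\le\|U\|e^{-n}.
$$

Hence (4) gives

$$
\|e^{(t+s)L_2}Uf_+\|\le\|U\|e^{-K^2+CK+o(1)}.
$$

Pairing with $\varphi_2$ and using (5), we get

$$
|(Uf_+,\varphi_2)|\le\|U\|\,e^{-K^2+CK+a_2(K^2+K)}+o(1). \tag{8}
$$

The constant $C$ is independent of $K$. Let $n\to\infty$ and then $K\to\infty$. Because $a_1>1>a_2$, estimates (7) and (8) force $(U\varphi_1,\varphi_2)\to0$. This contradicts (6). ∎

Now suppose $P_1=P_2=P$. Taking $\Psi=\mathrm{id}$ gives $\sigma_1=\sigma_2=\sigma$.

### A.3 Recovering the convection field

The metric $g=\sigma^{-1}$ is complete. We use the following standard facts about a connected complete Riemannian manifold [18]:

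- Its Killing fields form a finite-dimensional Lie algebra, which is that of its isometry group.
- Killing fields commute with the Laplace–Beltrami operator $\Delta_g$.
- A Killing field that vanishes on a nonempty open set is zero.

**Lemma 6.** *A bounded Killing field $k$ on $(\mathbb R^d,g)$ whose flow is periodic is zero.*

*Proof.* Let $\Psi_s$ be the flow, with $\Psi_\tau=\mathrm{id}$ for some $\tau>0$. Define

$$
A(x)=\frac1\tau\int_0^\tau\Psi_s(x)\,ds .
$$

The map $A$ is smooth, and $A(x)-x$ is bounded. Brouwer's theorem applied to $x\mapsto y+x-A(x)$ shows that $A$ is onto. By Sard's theorem, $DA$ is invertible at some point, and hence on a nonempty open set. But $A$ is constant on orbits, so $DA\,k=0$. Thus $k$ vanishes on that open set, and therefore everywhere. ∎

Identify a vector field $k$ with the operator $k\cdot\nabla$. Write $L_1=\Delta_g+b$, where $b$ is a vector field in $C_b^\infty$. Define the Lie algebra

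$$
\mathfrak k=\{k\in C_b^\infty(\mathbb R^d;\mathbb R^d):\ kP=Pk\text{ on }H^\infty\}.
$$

Both $L_1$ and $L_2$ commute with $P$, so $v_2-v_1\in\mathfrak k$.

*Step 1: every $k\in\mathfrak k$ is a Killing field.* Let $\Psi_s$ be its flow and $U_sf=f\circ\Psi_s$. For $f\in H^\infty$,

$$
\frac d{ds}U_{-s}PU_sf=U_{-s}(Pk-kP)U_sf=0 .
$$

So $U_s$ commutes with $P$, and Proposition 5 shows that $\Psi_s$ is an isometry. In particular, $\mathfrak k$ is finite-dimensional. Also, $[b,k]=[L_1,k]$ commutes with $P$, so $[b,\mathfrak k]\subset\mathfrak k$.

*Step 2: $\mathfrak k$ is abelian.* Give the finite-dimensional space $\mathfrak g=\mathfrak k+\mathbb Rb$ the norm $\sup_x|\cdot|_g$. For $k\in\mathfrak k$, the map $e^{s\operatorname{ad}k}$ on $\mathfrak g$ is pullback by an isometry, so it preserves this norm. These maps generate a relatively compact subgroup of $GL(\mathfrak g)$. Averaging over its closure gives an inner product on $\mathfrak g$ for which $\operatorname{ad}k$ is skew-symmetric for every $k\in\mathfrak k$.

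A Lie algebra with an invariant inner product is the direct sum of its center and a compact semisimple algebra. If it is not abelian, it contains $\mathfrak{su}(2)$ [19]. Since $SU(2)$ is simply connected, such a subalgebra of $\mathfrak k$ would integrate to an isometric action of $SU(2)$. Its nonzero elements would then be bounded Killing fields with periodic flows. Lemma 6 excludes this.

*Step 3: conclusion.* Let $k=v_2-v_1$. By Steps 1 and 2, $(\operatorname{ad}k)^2b=0$. Skew-symmetry gives $[k,b]=0$, so $k$ commutes with $L_1$. For $f\in H^\infty$, the function $U_te^{tL_1}f$ therefore solves $\partial_tu=L_2u$. At $t=1$ this gives

$$
P=U_1P=PU_1 .
$$

Since $P$ is injective, $U_1=I$. The flow of $k$ is periodic, and Lemma 6 gives $k=0$. ∎

## B Proof of Theorem 2

If $\sigma_1=\sigma_2$ and (3) holds, then $u_2(x+c(t),t)$ solves the first equation with the same initial value. This proves sufficiency and the last assertion of the theorem.

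For necessity, assume equivalence and fix $0<m<1$ with $v_1,v_2\in S^m$. Put $b_i(x,t)=v_i(x,1-t)$. We first show that, after a translation, $b_1-b_2$ decays faster than every power. We then show that it vanishes.

### B.1 Path weights and the noise covariance

A linear change of variables brings the diffusion matrix of either model to $\frac12I$ and preserves $S^m$. In such coordinates, define

$$
Z_b(W)=\exp\Big(\int_0^1b(W_t,t)\cdot dW_t-\frac12\int_0^1|b(W_t,t)|^2dt\Big).
$$

Girsanov's theorem, valid for Lipschitz drifts of at most linear growth [20], gives

$$
\mathbb Ef(X_1)=\mathbb E\,[Z_b(x+B)f(x+B_1)] \tag{9}
$$

for every Borel $f\ge0$. We also use the following consequence of Cauchy–Schwarz, for a continuous local martingale $M$ with $M_0=0$ and quadratic variation $[M]$:

$$
\mathbb Ee^{\lambda M_1}\le\big(\mathbb Ee^{2\lambda^2[M]_1}\big)^{1/2}. \tag{10}
$$

Let $W_t=x+tp+B_t$, where $|x|,|p|\le H$ and $H\ge1$. By (9) and the Cameron–Martin formula,

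$$
\mathbb EZ_b(W)=e^{-|p|^2/2}\,\mathbb Ee^{p\cdot(X_1-x)}. \tag{11}
$$

Along $W$ we have $|b|\le C(H+\sup_t|B_t|)^m$, and $\sup_t|B_t|$ has Gaussian tails. Jensen's inequality gives the first bound below. Cauchy–Schwarz and (10) give the second:

$$
\mathbb EZ_b(W)\ge e^{-CH^{1+m}},\qquad \mathbb EZ_b(W)^2\le e^{CH^{1+m}}. \tag{12}
$$

In the original coordinates, (11) and (12) show that, for fixed $x$ and $|p|\to\infty$,

$$
\log\mathbb Ee^{p\cdot(X_1-x)}=p^{\mathsf T}\sigma p+O(|p|^{1+m}).
$$

Hence $\sigma_1=\sigma_2$, and from now on both equal $\frac12I$. Write $a=b_1-b_2$ and

$$
\Lambda(W)=\log\frac{Z_{b_1}(W)}{Z_{b_2}(W)}=\int_0^1a\cdot dW-\frac12\int_0^1a\cdot(b_1+b_2)\,dt. \tag{13}
$$

### B.2 Agreement at infinity

Set $\eta=(1-m)/16$.

**Lemma 7.** *Suppose $a\in S^\mu$ with $\mu\le m$. Let $R$ be large, and let $\ell(t)=x+tp$ satisfy $|x|,|p|\le R^{1+\eta}$ and $|\ell(t)|\ge R/2$ on $[0,1]$. Then*

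$$
\Big|\int_0^1p\cdot a(\ell(t),t)\,dt\Big|\le CR^{\mu+1-2\eta}.
$$

*Proof.* Call the integral $I$. Put $H=R^{1+\eta}$, $r=R^{1-4\eta}$ and $W=\ell+B$. Within distance $r$ of the segment,

$$
|a|\le A:=CR^{\mu+\eta},\qquad |Da|\le CR^{\mu-1},\qquad |b_i|\le CR^{m+\eta}.
$$

Let $E$ be the event that $\sup_t|B_t|\le r$ and $|\int_0^1a(W_t,t)\cdot dB_t|\le rA$. Stop the integral when $|B|$ reaches $r$. The exponential martingale inequality then gives $\mathbb P(E^c)\le Ce^{-r^2/(2d)}$. On $E$, formula (13) gives

$$
|\Lambda(W)-I|\le C\big(HrR^{\mu-1}+rA+AR^{m+\eta}\big)\le CR^{\mu+1-2\eta}.
$$

By (11), the two weights $Z_{b_i}(W)$ have the same mean $\bar Z$. Define probability measures by $d\mathbb Q_i=\bar Z^{-1}Z_{b_i}(W)\,d\mathbb P$. Since $H^{1+m}\le R^{2-14\eta}=o(r^2)$, Cauchy–Schwarz and (12) give

$$
\mathbb Q_i(E^c)\le e^{-r^2/(8d)}
$$

for large $R$. Finally, $\mathbb Q_1(E)=\int_Ee^{\Lambda}d\mathbb Q_2$. Therefore

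$$
|I|\le CR^{\mu+1-2\eta}+\Big|\log\frac{\mathbb Q_1(E)}{\mathbb Q_2(E)}\Big|,
$$

and the last term is smaller than every power of $R$. ∎

The next lemma is a quantitative form of filtered back-projection for the planar X-ray transform.

**Lemma 8.** *Let $F$ on $\mathbb R\times[0,1]$ satisfy $|F|\le M\langle s\rangle$ and $|\partial_sF|\le M\langle s\rangle^{m-1}$. Suppose $\partial_sF$ is $M$-Lipschitz in $(s,t)$ on each interval of the partition. Put*

$$
\mathcal RF(s,p)=\int_0^1F(s+pt,t)\,dt .
$$

*If $|p\,\mathcal RF(s,p)|\le M\lambda^{-2}$ for $|s|,|p|\le\lambda$, with $\lambda\ge1$, then*

$$
|\partial_sF(0,t)|\le CM\lambda^{-\gamma}.
$$

*Here $\gamma>0$ depends only on $m$, and $C$ depends only on $m$ and the partition.*

*Proof.* We may assume that $M=1$ and $\lambda$ is large. Choose a Schwartz function $\phi$ such that $\hat\phi=1$ on $[-1,1]$ and $\hat\phi$ is supported in $[-2,2]$. Write $\phi_\delta=\delta^{-1}\phi(\cdot/\delta)$. For small $\delta$, and $t_*$ at distance at least $\sqrt\delta$ from the partition points, set

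$$
K(s,t)=\big(\phi_\delta(s)-\phi_{1/\delta}(s)\big)\phi_\delta(t-t_*).
$$

The Lipschitz bound controls the first term, and the decay of $\partial_sF$ controls the second. Thus

$$
\int_0^1\!\!\int K\,\partial_sF\,ds\,dt=\partial_sF(0,t_*)+O(\delta+\delta^{1-m}). \tag{14}
$$

The transform $\hat K(\omega,\tau)$ is supported in $\delta\le|\omega|\le2/\delta$, $|\tau|\le2/\delta$. Substituting $\tau=-\omega p$ in the inversion formula gives

$$
K(s,t)=\int k_p(s-pt)\,dp,\qquad k_p(s)=\frac1{4\pi^2}\int|\omega|\hat K(\omega,-\omega p)e^{i\omega s}d\omega .
$$

We have $k_p=0$ for $|p|>2\delta^{-2}$. Integration by parts gives $|k_p|+|k_p'|\le C\delta^{-N}\langle s\rangle^{-3}$ for an absolute constant $N$. The left side of (14) equals

$$
-\iint k_p'(s)\,\mathcal RF(s,p)\,ds\,dp. \tag{15}
$$

Take $\delta=\lambda^{-1/(N+5)}$, so that $2\delta^{-2}\le\lambda$. Where $|p|\le1/\lambda$ or $|s|\ge\lambda$, use $|\mathcal RF|\le C\delta^{-2}\langle s\rangle$. On the rest of the support, the hypothesis gives $|\mathcal RF|\le1/\lambda$. So (15) is $O(\delta^{-N-4}/\lambda)=O(\delta)$.

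For times closer to a partition point, the Lipschitz bound adds an error $O(\sqrt\delta)$. The lemma follows with $\gamma=\min(1-m,\frac12)/(N+5)$. ∎

**Proposition 9.** *There is a continuous piecewise smooth curve $h$ with $h(0)=h(1)=0$ such that*

$$
b_1(x,t)-b_2(x-h(t),t)-h'(t)\in S^{-\infty}:=\bigcap_\mu S^\mu .
$$

*Proof.* We use a standard interpolation fact. If a function belongs to some $S^\mu$ and is $O(\langle x\rangle^\nu)$, then it belongs to $S^{\nu'}$ for all $\nu'>\nu$. To see this, rescale each annulus $R\le|x|\le2R$ to unit size. On each time interval, apply $\|\cdot\|_{C^j}\le C\|\cdot\|_{C^0}^{1-j/J}\|\cdot\|_{C^J}^{j/J}$ with $J$ large.

*Improving the order.* Suppose $a\in S^\mu$ with $\mu\le m$. Let $|x_0|=R$, and let $\theta$ be a unit vector with $|\theta\cdot x_0|\le R/2$. Then

$$
R\langle s\rangle/\sqrt2\le|x_0+Rs\theta|\le\sqrt2R\langle s\rangle .
$$

Consider

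$$
F(s,t)=R^{-\mu}\,\theta\cdot a(x_0+Rs\theta,t).
$$

By the symbol estimates and Lemma 7, $F$ satisfies the hypotheses of Lemma 8 with $\lambda=R^\eta/2$ and with $M$ independent of $x_0,\theta$. Hence

$$
|\theta^{\mathsf T}Da(x_0,t)\theta|\le CR^{\mu-1-\eta\gamma}.
$$

Since $d\ge2$, the admissible directions form a band with nonempty interior in the sphere, and they control the norm of a quadratic form. So the symmetric part $e$ of $Da$ is $O(\langle x\rangle^{\mu-1-\eta\gamma})$.

Choose $\varepsilon\in[\eta\gamma/2,\eta\gamma)$ with $\varepsilon\ne\mu$. Interpolation gives $e\in S^{\mu-1-\varepsilon}$. The identity

$$
\partial_j\partial_ka_i=\partial_je_{ik}+\partial_ke_{ij}-\partial_ie_{jk}
$$

gives $D^2a\in S^{\mu-2-\varepsilon}$. All time derivatives of $Da$ tend to zero at infinity, so integration along rays gives $Da\in S^{\mu-1-\varepsilon}$. Integrating once more, we obtain

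$$
a\in S^{\mu-\varepsilon}\ \text{ if }\mu>\varepsilon,\qquad a-a_\infty(t)\in S^{\mu-\varepsilon}\ \text{ if }\mu<\varepsilon. \tag{16}
$$

In the second case, $a_\infty$ is the limit of $a$ along a ray, and it is piecewise smooth. It does not depend on the ray, because the oscillation of $a$ on the connected sphere of radius $R$ is $O(R^{\mu-\varepsilon})$.

*Removing the translation.* Each step lowers the order by at least $\eta\gamma/2$. Starting from $\mu=m$, we reach the second case of (16) after finitely many steps. Apply Lemma 7 with $\mu=0$ and $x=p=R\theta$, and let $R\to\infty$. This gives $\int_0^1a_\infty\,dt=0$.

Put $h(t)=\int_0^ta_\infty$, and replace $b_2$ by $b_2(x-h(t),t)+h'(t)$. The new field belongs to $S^m$. Its diffusion is the old one shifted by $h$, so the models remain equivalent. Since $b_2(x,t)-b_2(x-h(t),t)\in S^{m-1}$, the new difference has negative order. We can now iterate (16) indefinitely, with $a_\infty=0$ at every step. ∎

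### B.3 A rapidly decreasing difference is zero

Make the replacement in Proposition 9, so that $a\in S^{-\infty}$. Write $b=b_2$. Fix $t_*\in(0,1)$ and a unit vector $\theta$.

**A fast reference path.** For large $\rho$, solve

$$
\ell'=p+b(\ell,t),\qquad p'=-Db(\ell,t)^{\mathsf T}p,\qquad \ell(t_*)=0,\quad p(t_*)=\rho\theta .
$$

Grönwall's inequality gives $|p|+|\ell|\le C\rho$, so $|b(\ell,t)|\le C\rho^m$. On the maximal interval around $t_*$ where $|p-\rho\theta|\le\rho/4$, we have

$$
\tfrac12\rho|t-t_*|\le|\ell(t)|\le2\rho|t-t_*|. \tag{17}
$$

On that interval,

$$
|p-\rho\theta|\le C\rho\int_0^1\langle\rho(t-t_*)\rangle^{m-1}dt\le C\rho^m .
$$

The interval is therefore all of $[0,1]$, and both $p$ and $\ell'$ equal $\rho\theta+O(\rho^m)$.

Fix $z\in\mathbb R^d$, and set

$$
Y=z+B,\qquad W=\ell+Y,\qquad \beta_t=b(W_t,t)-b(\ell(t),t).
$$

In (9), take $x=\ell(0)+z$ and shift $B$ by $\ell-\ell(0)$. The weight $Z_b$, multiplied by the Cameron–Martin factor, becomes

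$$
\exp\Big(\int_0^1(\beta-p)\cdot dB-\frac12\int_0^1|\beta-p|^2dt\Big).
$$

The equation for $p$ gives

$$
\int_0^1p\cdot dB=p(1)\cdot Y_1-p(0)\cdot z+\int_0^1p\cdot Db(\ell,t)Y_t\,dt .
$$

Choose $f(y)=e^{p(1)\cdot y}$ in (9), which cancels the term $p(1)\cdot Y_1$. After removing a common deterministic factor, equivalence yields

$$
\mathbb E\big[e^{\Gamma_\rho}\big(e^{\Lambda(W)}-1\big)\big]=0, \tag{18}
$$

where

$$
\Gamma_\rho=\int_0^1p\cdot\big(\beta-Db(\ell,t)Y\big)\,dt+\int_0^1\beta\cdot dB-\frac12\int_0^1|\beta|^2dt .
$$

**The limit of the weight.** Let $Y^*=1+\sup_t|Y_t|$. For $|y|\le Y^*$, the symbol estimates give

$$
|b(x+y,t)-b(x,t)-Db(x,t)y|\le
\begin{cases}
C(Y^*)^2\langle x\rangle^{m-2},&|x|\ge2Y^*,\\
CY^*\langle x\rangle^{m-1},&|x|<2Y^*.
\end{cases}
$$

Substitute $s=\rho(t-t_*)$ and use (17). The first integral in $\Gamma_\rho$ is then bounded in absolute value by $C(Y^*)^{1+m}$. By dominated convergence it tends to $\Gamma(Y_{t_*})$, where

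$$
\Gamma(y)=\int_{\mathbb R}\theta\cdot\big[b(s\theta+y,t_*)-b(s\theta,t_*)-Db(s\theta,t_*)y\big]\,ds .
$$

If $t_*$ is a partition point, use the left time limit for $s<0$ and the right one for $s>0$. The function $\Gamma$ is continuous, and $|\Gamma(y)|\le C\langle y\rangle^{1+m}$.

Also, $|\beta_t|\le C(Y^*)^m$, and $\beta_t\to0$ for $t\ne t_*$. So the other two integrals tend to zero in probability, and $\Gamma_\rho\to\Gamma(Y_{t_*})$ in probability. By (10) and the Gaussian tails of $Y^*$, the family $\Gamma_\rho$ has *bounded exponential moments*: $\sup_\rho\mathbb Ee^{\lambda|\Gamma_\rho|}<\infty$ for every $\lambda$.

**Lemma 10.** *Let $N_\rho=1$ or $N_\rho=\rho$, and let $J$ be bounded and continuous. Suppose that, for every $z$, the family $N_\rho\Lambda(W)$ has bounded exponential moments and tends to $J(Y_{t_*})$ in probability. Then $J=0$.*

*Proof.* Multiply (18) by $N_\rho$ and pass to the limit by uniform integrability. We obtain $\mathbb E\,\Phi(z+B_{t_*})=0$ for all $z$. Here $\Phi=e^\Gamma(e^J-1)$ if $N_\rho=1$, and $\Phi=e^\Gamma J$ if $N_\rho=\rho$.

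Because $1+m<2$, the function $\Phi(y)e^{-|y|^2/(2t_*)}$ has an entire Laplace transform. This transform vanishes on $\mathbb R^d$. Hence $\Phi=0$, and so $J=0$. ∎

We apply the lemma three times. For any $q\in S^{-\infty}$, (17) bounds $|q(W_t,t)|$ by $C$ when $|s|\le4Y^*$, and by $C|s|^{-2}$ otherwise. Therefore, if $t_*$ is not a partition point,

$$
\rho\int_0^1|q(W_t,t)|\,dt\le CY^*,\qquad \rho\int_0^1q(W_t,t)\,dt\to\int_{\mathbb R}q(Y_{t_*}+s\theta,t_*)\,ds. \tag{19}
$$

**The difference is a gradient.** Let $t_*$ avoid the partition points. By (10), (13) and (19), Lemma 10 applies with $N_\rho=1$ and

$$
J(y)=\int_{\mathbb R}\theta\cdot a(y+s\theta,t_*)\,ds .
$$

So this integral vanishes for all $y$ and $\theta$. Its Fourier transform over $\theta^\perp$ gives $\theta\cdot\hat a(\xi,t_*)=0$ whenever $\theta\perp\xi$. Thus $a$ is curl-free.

Write $a=\nabla\psi$. Since $d\ge2$ and $a$ decreases rapidly, $\psi$ has a single limit at infinity, which we normalize to zero. Integration along rays gives $\psi\in S^{-\infty}$.

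**The potential solves a backward equation.** Let $0=t_0<\dots<t_n=1$ be the partition, and set $\psi=0$ outside $[0,1]$. Itô's formula on each interval turns (13) into

$$
\Lambda(W)=\sum_{j=0}^nG_j(W_{t_j})-\int_0^1q(W_t,t)\,dt, \tag{20}
$$

where

$$
G_j=\psi(\cdot,t_j-)-\psi(\cdot,t_j+),\qquad q=\partial_t\psi+\tfrac12\Delta\psi+\tfrac12(b_1+b_2)\cdot\nabla\psi .
$$

All these functions decrease rapidly. If $t_j\ne t_*$, then (17) shows that $\rho G_j(W_{t_j})$ tends to zero and is bounded in absolute value by $CY^*$.

For $t_*$ outside the partition, Lemma 10 with $N_\rho=\rho$ now shows that every line integral of $q(\cdot,t_*)$ vanishes. Its Fourier transform then vanishes on every hyperplane through the origin. Since $d\ge2$, we get $q=0$.

**The potential has no jumps.** Take $t_*=t_j$ with $0<j<n$. Since $\ell(t_*)=0$, the bounded family $\Lambda(W)$ tends to $G_j(Y_{t_*})$. Lemma 10 gives $G_j=0$, so $\psi$ is continuous on $\mathbb R^d\times[0,1]$.

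**End of the proof.** Identity (20) also holds for $W=x+B$, where it now reads

$$
\Lambda(W)=\psi(W_1,1)-\psi(x,0).
$$

By (9), the two laws of $X_1$ have density ratio $e^{\psi(y,1)-\psi(x,0)}$. These laws are equal and have full support. So $\psi(\cdot,1)$ is constant, and it is zero because it decays.

Since $q=0$, the process $\psi(\bar X_t,t)$ is a bounded martingale for the diffusion $\bar X$ with drift $(b_1+b_2)/2$, started at any point and time. Its terminal value is zero. Hence $\psi=0$ and $a=0$.

For the original fields, we have proved

$$
b_1(x,t)=b_2(x-h(t),t)+h'(t).
$$

This is (3) with $c(t)=-h(1-t)$. ∎

## C Proof of Corollary 3

For $Q\in G$, the conjugated model

$$
\big(Q^{\mathsf T}\sigma(Qx)Q,\ Q^{\mathsf T}v(Qx,t)\big)
$$

satisfies the same assumptions and is equivalent to the original. In the weight-tied case, Theorem 1 shows that the two coincide, which proves the claim.

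In the depth-dependent case, let $\mu(t)=\mathbb EX_t$ for the input $X_0=0$. By Itô's formula, $\mu$ is continuous and piecewise smooth. By hypothesis, $G$ fixes $\mu(1)$. Translate the features at time $t$ by $t\mu(1)-\mu(t)$. This is a change of the form (3), after which the mean is $t\mu(1)$ and is fixed by $G$.

By Theorem 2, the feature process of each conjugated model agrees in law with a deterministic translate of this recentered process. Started at zero, both have mean $t\mu(1)$. The translation is therefore zero, and the models coincide. ∎
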